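\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{Universality of Feed-Forward FCFS Networks and the Sharp Relation Between Age and Peak Age under Poisson Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-user mobile edge computing (MEC) systems are often designed by minimizing the average peak age of information (PAoI), $\Omega$, in place of the average age of information (AoI), $\Delta$. We determine how far apart these metrics can be in feed-forward first-come-first-served (FCFS) networks with Poisson users, fixed routes, and exponential service times whose means may depend on the user and the server. The main step is a universality theorem. Take any causal, time-invariant rule that delivers all packets of each user in order, with square-integrable delays. Then some such network, with additional users and arbitrarily lightly loaded servers, reproduces these delays packet by packet with arbitrarily small mean square error. From this we obtain the closure of the set of pairs $(\Omega,\Delta)$ that a user can experience. In particular, $(2-\sqrt2)\,\Omega\le\Delta\le\frac{e}{e-1}\,\Omega$, and neither constant can be improved. For the three-stage downlink FCFS MEC system with Poisson users, independent packets, and an arbitrary joint law of each packet's service times, we prove the narrower bounds $0.72\,\Omega\le\Delta\le\Omega$.
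\end{abstract}

\section{Introduction}

The age of information (AoI) is the time since the freshest delivered update was generated \cite{Kaul}. Its average is hard to compute when several users share first-come-first-served (FCFS) servers. Exact results for one shared server were obtained in \cite{Moltafet,Inoue}, and overtake-free multi-hop paths were studied in \cite{Kouk,Chiariotti}. The average peak AoI (PAoI) \cite{Costa} is much simpler. When all packets are delivered in order, it is the mean inter-generation time plus the mean delay. It is therefore a common substitute for the average AoI in system design.

Huang and Modiano \cite{Huang} supported this substitution by bounding the difference between the two metrics in a single-class G/G/1 queue. Tang, Sun, Yang, and Zhou \cite{Tang} applied it to offloading in a multi-user mobile edge computing (MEC) system with three exponential stages. They used the average PAoI as an upper bound on the average AoI and found the two to be close at light load. They also observed numerically that the PAoI-optimal offloading ratio is nearly AoI-optimal at every load. Other service disciplines can behave differently. The PAoI need not be an upper bound in time-varying priority queues \cite{Karasakal}, and reordering can drive the AoI to its minimum while the delay diverges \cite{Talak}.

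The findings of \cite{Tang} raise the following question: ``What does the average PAoI of a user say about its average AoI in a general multi-user FCFS network?'' The difficulty is that users on different routes can overtake each other, so the delay of a packet may depend on packets generated after it. We answer the question by identifying the input-output behaviors that such networks can approximate. Our contributions are as follows, with Poisson packet generation assumed throughout.
\begin{itemize}
\item We prove that feed-forward FCFS networks with user-dependent exponential service times approximate every causal, time-invariant, lossless, order-preserving delivery rule with square-integrable delays. The approximating network contains additional users, and all its servers can be almost always idle.
\item We determine the closure of the set of (PAoI, AoI) pairs of a user in these networks. The ratio of the average AoI to the average PAoI has infimum $2-\sqrt2$ and supremum $e/(e-1)$. Consequently, minimizing the PAoI loses at most a factor of $2.7006\ldots$ in AoI, and this factor is tight.
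\item For the topology of \cite{Tang}, we show that the ratio lies in $[0.72,1]$ for every joint law of a packet's computation and transmission times, provided that different packets are independent and mean delays are finite.
\end{itemize}

The closest earlier work on what a queueing network can emulate is by Gamarnik and Katz \cite{Gamarnik}, who simulate counter machines using priorities, feedback, finite buffers, and deterministic times. Our networks have none of these features. Overtaking is known to correlate sojourn times \cite{Foley}, and FCFS networks with feedback can be unstable at small loads \cite{Bramson}. The networks considered here are always stable. We borrow two general ideas. One is the approximation of a causal system by delay lines followed by a memoryless function \cite{Boyd}. The other is the use of a linear cost to obtain sharp bounds on a process at a random time \cite{Dubins}.

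Section~\ref{sec:model} defines the model. Section~\ref{sec:char} states the universality theorem and the AoI region, and Section~\ref{sec:opt} treats optimization. Section~\ref{sec:num} evaluates the bounds, and Section~\ref{sec:con} concludes. The appendices contain the proofs of the theorems.

\section{System Model and Average AoI}\label{sec:model}

All systems are stationary on the whole time axis, and users generate packets according to independent Poisson processes. For a selected user of rate $\lambda$, packet $j\in\mathbb Z$ is generated at $t_j$ and delivered at $t_j'\ge t_j$, where $t_0\le0<t_1$. We write
\begin{align}
Y_j=t_j-t_{j-1},\qquad T_j=t_j'-t_j .
\end{align}
The symbol $\E^0$ denotes expectation for a typical packet of this user, i.e., under the Palm distribution, for which $t_0=0$ \cite{Baccelli}.

\subsection{Classes of Systems}

\begin{enumerate}
\item \textit{Ordered system}: Every packet is delivered, $t_j'$ is nondecreasing in $j$ for each user, and mean delays are finite. Nothing is assumed about the internal mechanism.
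\item \textit{Causal rule}: This is an ordered system for $N$ users whose delivery times are measurable functions of the $N$ generation processes. These functions commute with time shifts, and whether a packet has been delivered by time $t$ depends only on the generation times up to $t$. Some of the $N$ processes may serve as clocks that drive random service or random decisions.
\item \textit{FCFS network}: There are finitely many users and finitely many FCFS servers with infinite buffers. The servers are numbered, and each user follows a fixed route along which the numbers increase. Service times are independent and exponential, with a positive mean that may depend on the user and the server. The load of a server, which is the sum over its users of rate times mean service time, is below one.
\end{enumerate}

The stationary regime of an FCFS network is built server by server by the construction of Loynes \cite{Loynes}. Its delays have all moments by Lemma~\ref{lem:cont}, so it is an ordered system. The MEC system of \cite{Tang} is an example.

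\subsection{Average AoI and PAoI}

The AoI at time $t$ is $\Delta(t)=t-\max\{t_j:t_j'\le t\}$. In an ordered system, it is the time since the last generation plus the sum of $Y_j$ over the packets in transit. Campbell's formula \cite{Baccelli} then gives the average AoI
\begin{align}\label{eq:aoi}
\Delta=\E[\Delta(0)]=\frac1\lambda+\lambda\E^0[Y_0T_0].
\end{align}
As in \cite{Huang,Tang}, the average PAoI is $\Omega=\E^0[Y_0+T_0]$. Let $Q$ be the number of packets of the user in transit at time $0$. By Little's law, the mean backlog $L=\E[Q]$ satisfies
\begin{align}\label{eq:paoi}
L=\lambda\E^0[T_0],\qquad \lambda\Omega=1+L .
\end{align}
We may therefore describe $(\Omega,\Delta)$ by the dimensionless pair $(L,\lambda\Delta)$.

\section{Characterizing Average AoI and PAoI}\label{sec:char}

We first find the pairs that ordered systems can achieve, and then show that FCFS networks approach all of them. Define
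\begin{align}
f_-(L)=2+L-\sqrt{1+2L}.
\end{align}
Let $f_+(0)=1$, and for $L>0$ let $f_+(L)$ be the unique root $x>L$ of
\begin{align}\label{eq:fplus}
x-L-L\ln(x/L)=1 .
\end{align}
Set $\mathcal A=\{(L,x):L\ge0,\ f_-(L)\le x\le f_+(L)\}$.

\begin{Theorem}\label{thm:region}
Every Poisson user of an ordered system satisfies $(L,\lambda\Delta)\in\mathcal A$ and
\begin{align}\label{eq:ratio}
(2-\sqrt2)\,\Omega\le\Delta\le\frac{e}{e-1}\,\Omega .
\end{align}
Conversely, every point of $\mathcal A$ is attained by a single-user causal rule whose delays have all moments. Equality holds on the left of \eqref{eq:ratio} at the point $(1+\sqrt2,\,2)$ of $\mathcal A$, and on the right at the point $\big(\frac1{e-2},\frac{e}{e-2}\big)$.
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{app:A}.
\end{IEEEproof}

The extremal rules hold packets back, and release them all when a later packet arrives with a suitable history. An FCFS server has no such control, since it never idles with work present and fixes the departure time of each packet on arrival. Our main result shows that a network of these servers can nevertheless imitate any causal rule.

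\begin{Theorem}\label{thm:univ}
Consider a causal rule for $N$ Poisson users, with $\E^0[T_0^2]<\infty$ for each user. For every $\varepsilon>0$, there is an FCFS network, carrying these $N$ users and finitely many additional users, in which every server has load below $\varepsilon$ and
\begin{align}
\E^0\big[(T_0^{\rm net}-T_0)^2\big]<\varepsilon
\end{align}
for each of the $N$ users. Here $T_0^{\rm net}$ is the delay in the network, which is driven by the same $N$ generation processes as the rule.
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{app:B}.
\end{IEEEproof}

The mechanism is a long chain of fast servers, each with its own cross traffic. While any of the cross traffic flows, many small waits add up and a packet cannot get through. When all of it pauses, the servers empty almost at once and the packet passes. The chain thus acts as a NOR gate, and the traffic that it lets through can be the cross traffic of another chain.

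\begin{Corollary}\label{cor:region}
Fix $\lambda>0$. The pairs $(L,\lambda\Delta)$ achieved by a user of rate $\lambda$ in FCFS networks form a dense subset of $\mathcal A$. Hence
\begin{align}
\inf\frac{\Delta}{\Omega}=2-\sqrt2,\qquad \sup\frac{\Delta}{\Omega}=\frac{e}{e-1}.
\end{align}
Both statements remain true if all server loads must be below any given $\varepsilon>0$.
\end{Corollary}
\begin{IEEEproof}
The pairs lie in $\mathcal A$ by Theorem~\ref{thm:region}. Given a point of $\mathcal A$, apply Theorem~\ref{thm:univ} to a causal rule that attains it. By \eqref{eq:aoi}, \eqref{eq:paoi}, and the Cauchy--Schwarz inequality, mean square convergence of the delay implies convergence of $L$ and $\Delta$.
\end{IEEEproof}

Thus the average PAoI is not an upper bound on the average AoI in general FCFS networks, and light server loads alone do not make the two close. Moreover, $1+L-f_-(L)=\sqrt{1+2L}-1$ is unbounded. The additive bound of \cite{Huang}, which depends only on the generation process, therefore has no analogue for networks.

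\section{AoI Performance Optimization}\label{sec:opt}

We now bound the loss caused by optimizing the PAoI. A design may specify the generation rates, routes, and offloading and scheduling decisions, and these decisions may depend on the state.

\begin{Corollary}\label{cor:opt}
Consider any family of designs, each giving an ordered system with Poisson users, and fix weights $w_n\ge0$. Let $\Delta_n$ and $\Omega_n$ be the metrics of user $n$. A design that minimizes $\sum_nw_n\Omega_n$ has a value of $\sum_nw_n\Delta_n$ that is at most
\begin{align}
\frac{e}{(e-1)(2-\sqrt2)}=2.7006\ldots
\end{align}
times that of any other design in the family. This factor is tight, even for a choice between two FCFS networks with all the weight on one user.
\end{Corollary}
\begin{IEEEproof}
Apply the upper bound in \eqref{eq:ratio} to the minimizer and the lower bound to its competitor. For tightness, Corollary~\ref{cor:region} gives two networks with ratios near the supremum and the infimum. Rescale time in the first, so that its average PAoI is just below that of the second.
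\end{IEEEproof}

A better guarantee holds for the downlink topology of \cite{Tang}. There, every packet visits a shared edge server, a shared transmitter, and the local server of its user, all under FCFS. We allow the three service times of a packet to have an arbitrary joint law, which may depend on the user. For example, a task of random size $X$ with offloading ratio $p$ brings the dependent amounts of work $pX$ and $(1-p)X$ to the two computing servers.

\begin{Theorem}\label{thm:mec}
In this system, let the service time triples be independent across packets, identically distributed for each user, and independent of the Poisson generation processes. Assume that all loads are below one and that mean delays are finite. For any user, let $u\ge0$ solve $u+e^{-u}=\lambda\Omega$. Then
\begin{align}\label{eq:mec}
0.72\,\Omega\le\Omega-\frac{1-(1+u)e^{-u}}{\lambda}\le\Delta\le\Omega .
\end{align}
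\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{app:C}.
\end{IEEEproof}

The last inequality was stated in \cite{Tang} for independent exponential stages. By Theorem~\ref{thm:mec}, static offloading ratios that minimize the weighted PAoI are within a factor $1/0.72<1.39$ of the best static ratios for the weighted AoI. This holds for any number of users and any task size law with finite mean delays.

\section{Numerical Results}\label{sec:num}

Table~\ref{tab} evaluates the bounds. For comparison, it includes the M/M/1 value $\lambda\Delta=1+L-L^2/(1+L)^2$ from \cite{Kaul}. At $L=1$, for instance, the M/M/1 queue has $\lambda\Delta=1.75$. Every downlink MEC system with the same PAoI lies between about $1.45$ and $2$, whereas general FCFS networks range from about $1.27$ to $3.15$. The relative width of the region vanishes as $L\to0$ and as $L\to\infty$. The worst-case accuracy of the PAoI is thus governed by the user's total backlog along its route.

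\begin{table}[h]
\centering
\caption{Bounds on the normalized average AoI $\lambda\Delta$}\label{tab}
\begin{tabular}{r|rrrrr}
$L$ & $f_-(L)$ & MEC lower bound & M/M/1 & $\lambda\Omega$ & $f_+(L)$\\\hline
0.1 & 1.00 & 1.01 & 1.09 & 1.10 & 1.36\\
1 & 1.27 & 1.45 & 1.75 & 2.00 & 3.15\\
10 & 7.42 & 10.00 & 10.17 & 11.00 & 15.16\\
100 & 87.82 & 100.00 & 100.02 & 101.00 & 114.82
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}

Feed-forward FCFS networks with Poisson users and exponential service can approximate every causal rule with square-integrable delays. Up to closure, they therefore achieve the same (PAoI, AoI) pairs as all ordered systems, and we determined this region explicitly. The construction uses many servers, user-dependent service rates, and routes that allow overtaking. We have not bounded the size of the networks, and we do not claim that the constant $0.72$ for the downlink MEC topology is optimal.

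\appendices

\section{Proof for Theorem \ref{thm:region}}\label{app:A}

Scale time so that $\lambda=1$, and put $S_k=t_0-t_{-k}$ for $k\ge0$. This is a random walk with unit exponential steps. Since packets are delivered in order, $\Delta(0)=-t_0+S_Q$, where $\E[-t_0]=1$. For every $c$,
\begin{align}\label{eq:path}
-\sup_{k\ge0}(ck-S_k)\le S_Q-cQ\le\sup_{k\ge0}(S_k-ck).
\end{align}
For $0<c<1$, the first supremum is distributed as the stationary M/D/1 waiting time, with mean $c^2/(2(1-c))$. For $0<s<1$ and $c=-\ln s/(1-s)>1$, the second is distributed as the stationary D/M/1 waiting time, with mean $s/(1-s)$ \cite{Kleinrock}. Taking expectations gives
\begin{align}\label{eq:lines}
1+cL-\frac{c^2}{2(1-c)}\le\Delta\le\frac{1-L\ln s}{1-s},\qquad c,s\in(0,1).
\end{align}
The choices $c=2-\sqrt2$ and $s=1/e$ give \eqref{eq:ratio}.

If $L=0$, then $\Delta=1$. If $L>0$, the left side of \eqref{eq:lines} is maximized only at $c=1-(1+2L)^{-1/2}$, where it equals $f_-(L)$. By \eqref{eq:fplus}, the strictly convex function $s\mapsto1-L\ln s-(1-s)f_+(L)$ has minimum zero at $s=L/f_+(L)$. Hence the right side of \eqref{eq:lines} is minimized only at this $s$, where it equals $f_+(L)$. This proves $(L,\Delta)\in\mathcal A$. Each optimizer determines $L$, in the second case through $L=s/(1-s+s\ln s)$. Each line in \eqref{eq:lines} therefore meets $\mathcal A$ in at most one point.

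For the converse, fix a boundary point with $L>0$. Let $c$ be the slope of the line in \eqref{eq:lines} through it, and put $\xi_j=t_j-cj$. If $c<1$, call $j$ a record when $\xi_j>\xi_i$ for all $i<j$. If $c>1$, call $j$ a record when $\xi_j<\xi_i$ for all $i<j$. Deliver packet $i$ at the generation time of the first record $j\ge i$. This rule is causal and preserves order.

If none of $0,\dots,k$ is a record, then for some $l>k$ the sum $t_k-t_{k-l}$ deviates from $l$ by at least $|1-c|l$. By the Chernoff bound, this has probability exponentially small in $k$. Hence all moments of the delay are finite.

The freshest packet delivered by time $0$ is the last record. Since $S_k-ck=\xi_0-\xi_{-k}$, the relevant inequality in \eqref{eq:path} is an equality. The pair $(L,\Delta)$ of the rule thus lies both on the chosen line and in $\mathcal A$, so it is the chosen point. Immediate delivery attains $(0,1)$.

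Finally, a constant extra delay increases $L$ and $\Delta$ by the same amount. The functions $f_\pm(L)-L$ are continuous and equal to one at $L=0$. For any $(L,x)\in\mathcal A$, one of them therefore takes the value $x-L$ at some $L'\le L$. Adding the delay $L-L'$ to the corresponding rule attains $(L,x)$. The two equality cases follow by substitution.

\section{Proof for Theorem \ref{thm:univ}}\label{app:B}

We first approximate the rule using ideal elements. We then show how chains of FCFS servers approximate these elements, and finally replace the elements one at a time. A family of random variables has \emph{bounded moments} if its $q$th absolute moments are bounded for every $q$.

\subsection{Ideal Elements}

Call the given users the main users. Main user $n$, of rate $\lambda_n$, first visits its own server, called sensor $n$. Its service times there are $\alpha$ times fixed unit exponential variables, where $\alpha\le\alpha_0=1/(2\max_n\lambda_n)$. Let $X_n(t)$ be the right-continuous indicator that this M/M/1 queue is busy. Let $\cG$ be the $\sigma$-field of the main users' generation times and sensor service times.

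For $h>0$ and an integer $M$, the \emph{word} at time $t$ is
\begin{align}
w(t)=\big(X_n(t-lh)\big)_{1\le n\le N,\ 1\le l\le M}.
\end{align}
It can change only on the locally finite set
\begin{align}
\cE=\{s+lh:\ s\text{ is an arrival or departure time at a sensor},\ 0\le l\le M\}.
\end{align}
A \emph{pattern set} is a set $B=\{t:w(t)\in\mathcal W\}$, where $\mathcal W$ is a nonempty set of words. For every pattern set, the variable
\begin{align}\label{eq:sB}
s_B=\min\{s\ge0:(s,s+h/2)\subset B\setminus\cE\}
\end{align}
has all moments. Indeed, the hitting and return times of the state in which all sensors are empty have all moments. From that state, divide the next $(M+1)h$ time units into cells of length $h$. With positive probability, all sensor events fall in the first halves of the cells, and each sensor is busy or idle in each second half as prescribed. This produces any desired word throughout the last half cell, so a geometric number of attempts suffices.

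An ideal element sends a packet entering at time $t$ out at time $\varphi(t)$. We use three kinds:
\begin{itemize}
\item a \emph{delay}, $\varphi(t)=t+a$ with $a>0$;
\item a \emph{gate}, $\varphi(t)=G_B(t)=\min\{s\ge t:s\in B\}$, which is open on the pattern set $B$ and closed elsewhere;
\item a \emph{tap} on sensor $n$, for which $\varphi(t)-t$ is the workload of that sensor at time $t$. A tap is the same as a visit to the sensor with zero service time.
\end{itemize}

\subsection{Approximation by Gates}

\begin{Lemma}\label{lem:gates}
The delays of the causal rule can be approximated arbitrarily well in mean square by sending each main user through its sensor and then through finitely many gates, each preceded by a delay. The parameter $\alpha$ can be arbitrarily small. All the delay elements can be rational multiples of a number $\eta$ with $h/\eta$ irrational.
\end{Lemma}

\begin{IEEEproof}
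Take $H>0$ and an integer $m$ with $\eta=H/m\le1/3$. Fix a main user and work under its Palm distribution. For $1\le k\le m$, the event $\{T_0>(k-1)\eta\}$ depends only on the generation times in $(-\infty,(k-1)\eta]$. Counts in bounded intervals generate this $\sigma$-field. For any $\beta>0$, the event therefore agrees, except with probability $\beta$, with an event $F_k$ that depends only on the numbers of generations of each main user in finitely many bounded subintervals of that half-line. The point $t_0$ itself is not counted.

Choose $\Lambda\ge0$ such that all these intervals, for all main users, lie in $[-\Lambda,H]$. Take $h\le\eta/4$ with $h/\eta$ irrational, and set $M=\lceil(\Lambda+H+2)/h\rceil$.

At time $t$, say that a generation of user $n$ is \emph{detected} at $t-lh$, where $1\le l<M$, if $X_n(t-lh)=1$ and $X_n(t-(l+1)h)=0$. Gate $k$ of the fixed user is closed at $t$ exactly when this user has a detected generation $s$ such that
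\begin{align}
k\eta\le t-s<(k+2)\eta
\end{align}
and the detected configuration, centered at $s$, satisfies $F_k$. This is a condition on $w(t)$, and it fails for the all-zero word. Hence the gate is open on a pattern set. Place a delay $2\eta$ before gate $1$ and a delay $\eta/m$ before each later gate. Let $\widehat T_0$ be the resulting total delay of packet $0$.

\emph{A bound that always holds.} Every detected generation follows a true one by less than $h$. So gate $k$ can be closed at $t$ only if, for some $i$,
\begin{align}\label{eq:only}
(k-\tfrac12)\eta<t-t_i<(k+\tfrac52)\eta .
\end{align}
Let $z$ be the first time, after packet $0$ would leave the sensor with $\alpha=\alpha_0$, such that the user generates nothing in $(z,z+1)$. It has all moments and does not depend on $m,\beta,\alpha,h$. By \eqref{eq:only}, gate $k$ is open at $z+(k+\frac52)\eta$. By induction on $k$, packet $0$ has left gate $k$ by this time. Thus
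\begin{align}\label{eq:crude}
\widehat T_0\le z+H+1 .
\end{align}

\emph{The good event.} Let $J=[-\Lambda-H-4,H+2]$, and let $\Gamma$ be the event that the following conditions hold.
\begin{enumerate}
\item $t_1>3\eta$.
\item For all $k$ and all $t_i\in[-H-1,H+1]$, the event $F_k$ centered at $t_i$ agrees with $\{T_i>(k-1)\eta\}$.
\item Packet $0$ leaves its sensor by time $\eta/2$, and every sensor busy period meeting $J$ contains exactly one packet.
\item All busy and idle periods meeting $J$ are longer than $h$. No difference of two distinct generation times in $J$ is within $h$ of an endpoint of the intervals that define the $F_k$.
\end{enumerate}
For fixed $H$, these four conditions have probability arbitrarily close to one if we choose, in this order, $m$ large, $\beta$ small, $\alpha$ small, and $h$ small. For the second condition, we use that the Palm distribution is invariant under recentering at $t_i$ for each fixed $i$, and that the number of relevant indices is a finite random variable whose law depends only on $H$ and the user's rate.

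On $\Gamma$, for $0\le t\le H+1$, the counts used by the gates are the same in the detected and the true configurations. Consequently, gate $k$ is closed at $t$ if $t-t_i\in[(k+\frac12)\eta,(k+\frac32)\eta]$ for some $i$ with $T_i>(k-1)\eta$. Conversely, it is closed at $t$ only if \eqref{eq:only} holds for some $i$ with $T_i>(k-1)\eta$.

Packet $0$ reaches gate $1$ during $[2\eta,5\eta/2]$. By the first property and induction, it leaves gate $k$ no earlier than $(k+\frac32)\eta$ whenever $T_0>(k-1)\eta$. Hence $\widehat T_0\ge\min(T_0,H)$ on $\Gamma$.

For the opposite bound, put
\begin{align}
u_k=\min\{T_0+4\eta+k\eta/m,\ (k+\tfrac52)\eta\}.
\end{align}
Suppose that gate $k$ is closed at $u_k$ because of packet $i$. Then \eqref{eq:only} gives $t_i<3\eta$, so $i\le0$ and $u_k<(k+\frac52)\eta$. Since the rule preserves order, we also have
\begin{align}
u_k<t_i+(k-1)\eta+\tfrac72\eta<t_i'+\tfrac72\eta\le T_0+\tfrac72\eta .
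\end{align}
These two inequalities contradict the definition of $u_k$. So gate $k$ is open at $u_k$. As $u_1\ge5\eta/2$ and $u_{k+1}\ge u_k+\eta/m$, we obtain $\widehat T_0\le u_m\le T_0+5\eta$ on $\Gamma$.

Together with \eqref{eq:crude}, these bounds give
\begin{align}
\E^0[(\widehat T_0-T_0)^2]\le25\eta^2+\E^0[(T_0-H)_+^2]+\E^0[(z+H+1+T_0)^2\mathbf 1_{\Gamma^c}].
\end{align}
Choose $H$ large and then the other parameters as above, simultaneously for all main users.
\end{IEEEproof}

From now on, $\alpha$, $\eta$, $h$, and $M$ are fixed.

\subsection{Continuity of an FCFS Server}

A \emph{flow} is the stationary nondecreasing sequence of times $a_j\ge t_j$ at which the packets of a user pass some point. A family of flows is \emph{tame} if $\max_{t_j\in[0,1)}(a_j-t_j)$ has bounded moments, where an empty maximum is zero. A sequence of flows \emph{converges} if it is tame and each $a_j$ converges in probability. By Campbell's formula and uniform integrability, this implies mean square convergence of $a_0$ under $\E^0$.

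For identically distributed $\zeta_i\ge0$, $i\in\mathbb Z$, and $\kappa\in(0,1)$, bounding a supremum by a sum gives
\begin{align}
\E\Big[\sup_i(\zeta_i-\kappa|i|)_+^q\Big]\le\E[\zeta_0^q]+2\kappa^{-1}\E[\zeta_0^{q+1}].
\end{align}
Tame flows therefore satisfy
\begin{align}\label{eq:tame}
a_j\le t_j+R+\kappa|t_j|\quad\text{for all }j,
\end{align}
where $R\ge0$ has bounded moments. The same bound holds for stationary nondecreasing maps $\varphi(t)\ge t$ for which $\varphi(0)$ has bounded moments. Such maps thus preserve tameness. By \eqref{eq:sB}, this applies to all three ideal elements.

\begin{Lemma}\label{lem:cont}
Consider an FCFS server with a fixed finite set of users, where each service time is its mean times a fixed unit exponential variable. Suppose that the input flows converge and that the means converge, possibly to zero, with limiting load below one. Then the output flows are eventually tame. The output flow of a user converges to its output flow in the limiting queue if, almost surely, none of its packets arrives in that queue at the same time as a packet of another user.
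\end{Lemma}

\begin{IEEEproof}
Take $\theta<1$ above the limiting load, and $\kappa$ with $\theta/(1-\kappa)<1$. A compound Poisson process with exponential jumps and negative drift has a supremum with all moments. After discarding finitely many terms and enlarging $R$, we may thus assume that \eqref{eq:tame} holds for every input, and that the work generated in $[s,v]$ is at most $R+\theta(v-s)$ whenever $s\le0\le v$.

A packet generated in $[0,1)$ arrives at some time $a\le R+2$. It departs at $\sup_{s\le a}\{s+W(s)\}$, where $W(s)$ is its own work plus that of the packets ahead of it that arrive at or after $s$. For $s\le0$, these packets were generated in $[(s-R)/(1-\kappa),a]$ by \eqref{eq:tame}. Hence, for a constant $C$,
\begin{align}
s+W(s)\le\Big(1-\frac{\theta}{1-\kappa}\Big)s+C(1+R).
\end{align}
For $0\le s\le a$, we have $s+W(s)\le a+W(0)$. This proves tameness.

Since the departure time is nonnegative, only $s\ge-C'(1+R)$ can matter, for another constant $C'$. With probability arbitrarily close to one, uniformly along the sequence, the supremum therefore involves only packets generated in a fixed bounded interval. In the absence of ties, the set of these packets that are ahead of the given one equals its limiting value with probability tending to one. For a fixed set, the supremum is a continuous function of the arrival and service times.
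\end{IEEEproof}

Applied to constant sequences, the lemma shows that every flow in a finite feed-forward network of stable servers and ideal elements is tame.

\subsection{Chains of Servers}

A \emph{chain} consists of servers $0,1,\dots,K$, visited in order by one \emph{through user}. Server $0$ has no other user. Every other server has its own new \emph{loading users}. They have rate one and mean service time $\delta$ there, and they leave the network afterwards.

For now, the through user has zero service times. The chain then acts as the nondecreasing map $\psi_\delta$ obtained by composing the maps $t\mapsto t+V_k(t)$, where $V_k$ is the workload of server $k$.

\begin{Lemma}\label{lem:delay}
Let $K=\lceil a/\delta^2\rceil$, and let one loading user enter each of the servers $1,\dots,K$ directly. Then $\psi_\delta(0)\to a$ in $q$th mean, for every $q$, as $\delta\to0$.
\end{Lemma}

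\begin{IEEEproof}
The servers are independent stationary M/M/1 queues, so the successive waits are independent copies of the stationary workload. For every real $\theta$ and small $\delta$,
\begin{align}
\E[e^{\theta\psi_\delta(0)}]=\Big(1+\frac{\theta\delta^2}{1-\delta-\theta\delta}\Big)^K,
\end{align}
which tends to $e^{\theta a}$.
\end{IEEEproof}

Let $I_{n,l}=\{t:X_n(t-lh)=0\}$. A \emph{signal} for $I_{n,l}$ is a new user of rate one that passes a tap on sensor $n$ and then a delay $lh$. A signal for any other pattern set $C$ is a new user of rate one that passes its own copy of the gate $G_C$. Given $\cG$, the output of a signal for $C$ is in both cases a Poisson process of rate one on $C\setminus\cE$, and all its other points lie in $\cE$.

\begin{Lemma}\label{lem:nor}
Let $B,C_1,\dots,C_r$ be pattern sets with $B^c=C_1\cup\dots\cup C_r$ and $r\ge1$. Let $K=\lceil\delta^{-3}\rceil$, and load each of the servers $1,\dots,K$ with one signal for each $C_i$. As $\delta\to0$, the variable $\psi_\delta(0)$ has bounded moments. Moreover, $\psi_\delta(t)\to G_B(t)$ in probability for every random time $t$ that almost surely avoids $\cE$ and is independent of the new users given $\cG$.
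\end{Lemma}

\begin{IEEEproof}
\emph{Workloads.} At $\delta_0=1/(2r)$ each load is $1/2$. The proof of Lemma~\ref{lem:cont} then shows that $\sup_{0\le s\le1}V_k(s)\le V_k(1)+1$ has all moments. The workload is the supremum, over past intervals, of arrived work minus elapsed time. For $\delta\le\delta_0$, it is therefore at most $\delta/\delta_0$ times its value at $\delta_0$. Put
\begin{align}
Z=\max_{k\le K}\ \sup_{s\in\mathbb R}\frac{V_k(s)}{\sqrt{1+|s|}} .
\end{align}
Summing over servers and unit intervals gives
\begin{align}\label{eq:Z}
\E[Z^q]=O(K\delta^q)=O(\delta^{q-3})\qquad\text{for every }q>2 .
\end{align}

\emph{Moments.} We have $\psi_\delta(0)\le KZ\sqrt{1+\psi_\delta(0)}$, so $\psi_\delta(0)\le(KZ+1)^2$. Each moment of this bound is at most polynomial in $1/\delta$.

No loading packet arrives during $(s_B,s_B+h/2)$. If $Z\sqrt{1+s_B}<h/2$, all the servers are therefore empty at a common time in this interval, and monotonicity gives $\psi_\delta(0)\le s_B+h/2$. By \eqref{eq:Z} and the moments of $s_B$, the opposite event has probability $O(\delta^q)$ for every $q$. The Cauchy--Schwarz inequality now gives bounded moments.

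\emph{An open gate.} Condition on $\cG$ and $t$. If $t\in B$, then $(t-a,t]\subset B\setminus\cE$ for some $a>0$. Since $Z\to0$ in probability, all the servers are empty at $t$ with probability tending to one. In that case $\psi_\delta(t)=t$.

\emph{A closed gate.} If $t\notin B$, put $b=G_B(t)$. For some $a>0$, we have $(t-a,b)\subset B^c$ and $(b,b+a)\subset B\setminus\cE$. The second inclusion gives $\psi_\delta(t)\le b+\max_kV_k(b)$ whenever this maximum is below $a$, and the maximum tends to zero in probability.

For the lower bound, let $\delta<a$, and let $\tau$ be the time at which the packet reaches server $k$. This time is determined by the earlier servers, which are conditionally independent of server $k$. If $\tau\le b$, then $(\tau-\delta,\tau)\subset B^c$. A loading packet with service time above $2\delta$ then arrives in this interval with conditional probability at least
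\begin{align}
p_\delta=1-\exp(-\delta e^{-2}),
\end{align}
and it causes a wait longer than $\delta$.

Count the servers at which either $\tau>b$ or the wait exceeds $\delta$. This count stochastically dominates a binomial variable with parameters $K$ and $p_\delta$, whose mean is of order $\delta^{-2}$. On the event $\{\psi_\delta(t)\le b\}$, the count is at most $(b-t)/\delta$. By Chebyshev's inequality, the probability of this event tends to zero.
\end{IEEEproof}

\subsection{Removing the Ideal Elements}

Give the sets $I_{n,l}$ rank $0$ and their complements rank $1$. Give rank $2$ to the pattern sets defined by one word, and rank $3$ to the open sets of the gates in Lemma~\ref{lem:gates}. A gate that is always open is deleted.

Each set of positive rank is the complement of a finite union of sets of lower rank. For rank $1$ this is immediate. For rank $2$, use the sets of rank $0$ or $1$ that contradict the word. For rank $3$, use the words at which the gate is closed.

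Start from the system of Lemma~\ref{lem:gates}. While a gate or a delay remains, choose one with no ideal element downstream of it, and perform two steps.
\begin{enumerate}
\item[(i)] Replace it by the chain of Lemma~\ref{lem:delay} or Lemma~\ref{lem:nor}, with $\delta$ small.
\item[(ii)] With $\delta$ fixed, give the through user a small positive mean service time at every server of the new chain.
\end{enumerate}
Replacing a gate creates finitely many taps, delays, and gates of lower rank. Replacing a delay creates no ideal element. Hence the procedure terminates, and the network remains feed-forward. We claim that each step can be made to change the delays of the main users arbitrarily little in mean square.

First, the entry times at the gate being replaced avoid $\cE$ almost surely. For a signal, they are independent Poisson points. For a main user, all the elements between the sensor and this gate are still ideal. Each entry time is thus a point of $\cE$ plus a positive rational multiple of $\eta$. It is not in $\cE$, because $h/\eta$ is irrational and, almost surely, no two distinct sensor events differ by a prescribed constant.

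Lemma~\ref{lem:nor} therefore shows that, in step (i), the flow leaving the chain converges to the flow leaving the gate. For a delay, the same follows from Lemma~\ref{lem:delay}, since the chain is stationary and independent of the entry times.

We carry this convergence downstream, and also handle step (ii), by applying Lemma~\ref{lem:cont} server by server. Only the output of the through user is needed at a chain server, so it remains to exclude ties between through and loading packets. Given $\cG$, their arrival flows are independent. Indeed, taps add no work to the sensors, and the two flows otherwise depend on disjoint sets of independent variables. A tie can thus occur only at a time that is an atom for both flows given $\cG$. There are two cases.
\begin{itemize}
\item In a chain completed earlier, a through packet reaches each loaded server directly after an exponential service at the previous server. Its arrival time has no atom given $\cG$.
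\item In the new chain with zero through service, the loading flows have no atoms if it replaces a delay. If it replaces a gate, their atoms lie in $\cE$. A through packet arrives either at its entry time or at a service completion of a loading packet, and both avoid $\cE$ almost surely.
\end{itemize}
This proves the claim.

When only taps remain, regard them as visits to the sensors, and give these visits a small positive mean service time. Lemma~\ref{lem:cont} applies at the sensors, whose inputs are independent Poisson processes. It then applies along all the chains, which are now completed. The result is an FCFS network.

Choose the errors of Lemma~\ref{lem:gates} and of the successive steps, in root mean square, below the terms of a geometric series with sum less than $\sqrt\varepsilon$. Every load is at most $\lambda_n\alpha$, $\delta$, or $r\delta$, plus a term that we choose arbitrarily small. All loads can therefore be kept below $\varepsilon$, which completes the proof.

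\section{Proof for Theorem \ref{thm:mec}}\label{app:C}

Scale time so that $\lambda=1$. In this topology, every server handles its packets in the order of their generation. A packet's departure from a server is its service time plus the maximum of its arrival time and the previous departure time. Hence later packets do not affect a given packet, and deleting earlier packets cannot delay it.

Conditioning on $Y_0>x$ amounts to deleting the user's packets generated in $(-x,0)$. Thus
\begin{align}
\E^0[T_0\mathbf 1_{\{Y_0>x\}}]\le e^{-x}\,\E^0[T_0].
\end{align}
Integration over $x$ gives $\E^0[Y_0T_0]\le\E^0[T_0]$, which is $\Delta\le\Omega$.

For the lower bound, let $\bar T(y)=\E^0[T_0\mid Y_0=y]$. Place packet $-1$ at time $0$ and packet $0$ at time $y$. The joint law of the other users' packets and of this user's earlier packets does not depend on $y$. Increasing $y$ postpones the generation of packet $0$ and can only add packets ahead of it. Its mean delivery time $y+\bar T(y)$ is therefore nondecreasing.

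The function $\phi(y)=\bar T(y)-(u-y)_+$ is thus nondecreasing on $[0,u]$ and nonnegative on $[u,\infty)$. So there is a $y_0$ with $(y-y_0)\phi(y)\ge0$ for all $y$. The choice of $u$ gives
\begin{align}
\E^0[(u-Y_0)_+]=u-1+e^{-u}=\E^0[T_0],
\end{align}
so $\E^0[\phi(Y_0)]=0$. It follows that $\E^0[Y_0\phi(Y_0)]\ge0$, and
\begin{align}
\Delta\ge1+\E^0[Y_0(u-Y_0)_+]=u-1+(u+2)e^{-u}=\Omega-1+(1+u)e^{-u}.
\end{align}

It remains to check that $\chi(u)=0.28(u+e^{-u})-1+(1+u)e^{-u}$ is nonnegative. Its derivative is $e^{-u}\big(0.28(e^u-1)-u\big)$, so its minimum is at the positive root $u_*$ of $u=0.28(e^u-1)$. There,
\begin{align}
\chi(u_*)=0.28\Big(u_*+1+\frac1{u_*+0.28}\Big)-1,
\end{align}
which is positive because $u_*>2.165$. This proves \eqref{eq:mec}.

\end{document}
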